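# Testing banded and block-diagonal structure in high dimensional covariance matrices with unknown ordering

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C12, C14, C38

**Keywords:** Banded covariance; Block-diagonal covariance; High dimensionality; Minimax testing; Unknown permutation

## Abstract

Tests for a banded covariance matrix presuppose an ordering of the variables, although in applications the ordering is often chosen from the same data. We determine the minimax separation rate for the hypothesis that *some* ordering makes a $p\times p$ covariance matrix $k$-banded. The departure is measured by the smallest off-band sum of squared covariances. With $n$ observations the rate is $\gamma_kp/n$, where $\gamma_k=\sqrt{k\log(ep/k)}+\log p$, whereas $p/n$ suffices for a known ordering. The same rate holds for testing that the variables split into unknown uncorrelated groups of size at most $k+1$. The results are for sub-Gaussian linear models with bounded spectrum, large $p$, $1\le k\le p/4$ and $n\ge\max(\gamma_k\log p,\,k^{1/2+\eta})$, where $\eta>0$ is fixed. The rate is attained by a combinatorial search that minimizes a sum of U-statistics over orderings or groupings.

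## 1. Introduction

Portfolio weights, principal components and the weighting matrices of moment estimators are all computed from a covariance matrix. When the number of variables $p$ is comparable to the sample size $n$ or exceeds it, these calculations need structural restrictions. Two common restrictions are that the covariance $\Sigma$ is banded and that it is block diagonal.

The theory of banded structure is well developed for a given ordering. Estimation was studied by Bickel and Levina (2008) and Cai et al. (2010), and adaptive bandwidth choice recently by Huang et al. (2026). Tests for bandedness are due to Cai and Jiang (2011) and Qiu and Chen (2012). He and Chen (2016) gained power by testing the super-diagonals individually. Tests for independence between given groups are also available; see Dette and Dörnemann (2020). For the simple hypothesis $\Sigma=I$, Cai and Ma (2013) showed that the minimax separation in squared Frobenius norm is $p/n$.

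Stocks and genes, however, come with no natural order. In their empirical study, He and Chen (2016) first arranged 678 stocks by the data-driven method of Friendly (2002), and then applied tests whose theory treats the order as fixed. They also raised the question of testing block-diagonal structure. The hypothesis at stake in such a study is that a suitable ordering or grouping *exists*. Earlier work on unknown orderings and groups concerns recovery, estimation and model selection (Wagaman and Levina, 2009; Chandrasekaran and Jordan, 2013; Devijver and Gallopin, 2018; Bauer, 2022). Carpentier and Verzelen (2019) studied a testing problem with an unknown support under the null, for a Gaussian mean vector. To our knowledge, the separation rates for the two covariance hypotheses have not been determined.

We show that both rates are

$$
\psi_k=\frac{p}{n}\,\gamma_k,\qquad \gamma_k=\sqrt{k\log(ep/k)}+\log p. \tag{1.1}
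$$

This holds for sub-Gaussian linear models with bounded spectrum and large $p$, for every $1\le k\le p/4$, provided $n\ge\max(\gamma_k\log p,k^{1/2+\eta})$. Since $p/n$ suffices when the ordering is given, not knowing it costs a factor of order at least $\gamma_k$. The factor grows from $\log p$ for a fixed bandwidth to $\sqrt p$ for a bandwidth proportional to $p$. No method of reordering avoids this cost.

The lower bound is the main part of the work. Signals of size $\psi_k$ are easily distinguished from $\Sigma=I$, so the usual comparison of a mixture with the identity cannot give it. We compare two mixtures which both carry strong correlation, only one of which can be arranged in a band.

Section 2 introduces the hypotheses, statistics and assumptions. Section 3 gives a deviation bound uniform over orderings and the matching lower bound. Sections 4 and 5 apply them to bandedness and to block-diagonal structure. The proofs are collected in the Appendix.

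## 2. Preliminaries

Let $X_1,\dots,X_n$, $n\ge4$, be independent and identically distributed (IID) $p$-vectors with mean $\mu$ and covariance $\Sigma=(\sigma_{ij})$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\circ$ for the entrywise product. An ordering is a permutation $\pi$ that places variable $i$ at position $\pi(i)$. Define

$$
D_q(\pi)=\sum_{i,j:\ \pi(j)-\pi(i)=q}\sigma_{ij}^2,\qquad 
\rho_k(\Sigma)=\min_\pi\sum_{q>k}D_q(\pi).
$$

For the identity ordering, $D_q(\pi)$ is the super-diagonal sum $D_q$ of He and Chen (2016). Some ordering makes $\Sigma$ $k$-banded if and only if $\rho_k(\Sigma)=0$.

Similarly, let $\tilde\rho_k(\Sigma)$ be the minimum, over partitions into groups of size at most $k+1$, of the sum of $\sigma_{ij}^2$ over pairs $i<j$ in different groups. Listing the groups consecutively shows that

$$
\rho_k(\Sigma)\le\tilde\rho_k(\Sigma). \tag{2.1}
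$$

A *mask* is a symmetric $0$–$1$ matrix $M$ with unit diagonal. Put $D(M)=\sum_{i<j}(1-M_{ij})\sigma_{ij}^2$. We use two families of masks.

- $\mathcal M_k$ consists of the masks $M_{ij}=\mathrm I\{|\pi(i)-\pi(j)|\le l\}$, for all $\pi$ and all integers $0\le l\le k$.
- $\tilde{\mathcal M}_k$ consists of the same-group indicators of partitions into at most $2p/(k+1)+1$ groups, each of size at most $k+1$.

Then $\rho_k=\min_{\mathcal M_k}D(M)$ and $\tilde\rho_k=\min_{\tilde{\mathcal M}_k}D(M)$. The bound on the number of groups loses nothing, since two groups of size at most $(k+1)/2$ can be merged without increasing $D(M)$.

An unbiased estimator of $\sigma_{ij}^2$ is

$$
\hat d_{ij}=\frac{(n-4)!}{4\,n!}\sum^{*}_{s,t,u,v}(X_{si}-X_{ti})(X_{sj}-X_{tj})(X_{ui}-X_{vi})(X_{uj}-X_{vj}),
$$

where the four indices are distinct. Summing $\hat d_{ij}$ along a super-diagonal gives the statistic $\hat D_q$ of Qiu and Chen (2012) and He and Chen (2016). Our statistics are

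$$
\hat D(M)=\sum_{i<j}(1-M_{ij})\hat d_{ij},\qquad T_k=\min_{M\in\mathcal M_k}\hat D(M),\qquad \tilde T_k=\min_{M\in\tilde{\mathcal M}_k}\hat D(M).
$$

Fix $\kappa\ge2$, $\Lambda\ge2$ and $\eta\in(0,1/2]$. The following conditions will be used.

**A1** $X_t=\mu+\Gamma Z_t$, where $\Gamma\Gamma^T=\Sigma$ and the IID vectors $Z_t$ have independent components with mean zero, variance one and $\mathrm E\exp(Z_{tj}^2/\kappa^2)\le2$.

**A2** $\|\Sigma\|\le\Lambda$.

**A3** $1\le k\le p/4$ and $n\ge\gamma_k\log p$.

**A4** $n\ge k^{1/2+\eta}$.

A1 strengthens the linear model of He and Chen (2016), who require eight moments. On the other hand, we need no mixing condition and no lower bound on the eigenvalues. For fixed $k$, A3 allows $\log p$ to be of order $\sqrt n$. Under A2 we have $\tilde\rho_k\le\Lambda^2p/2$, so a separation of order $\psi_k$ can occur only if $n$ is at least of order $\gamma_k$. A3 and A4 exceed this requirement by at most a factor $\log p$ and a factor $k^\eta$, respectively. A4 is used only for the lower bound.

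**Proposition 1.** *Under A1 and A2, there is $C_0=C_0(\kappa,\Lambda)$ such that for every mask $M$,*

$$
\mathrm E\hat D(M)=D(M)\quad\text{and}\quad \mathrm{Var}\,\hat D(M)\le C_0\Big\{\frac{p^2}{n^2}+\frac{D(M)}n\Big\}.
$$

By Chebyshev's inequality, a separation of order $p/n$ therefore suffices when the ordering or the grouping is known.

## 3. Main results

We first bound the effect of searching over the masks.

**Theorem 1.** *Under A1–A3, there is $C_1=C_1(\kappa,\Lambda)$ such that, for $\mathcal M=\mathcal M_k$ and for $\mathcal M=\tilde{\mathcal M}_k$,*

$$
\mathrm E\max_{M\in\mathcal M}\Big\{|\hat D(M)-D(M)|-\tfrac12D(M)\Big\}_+\le C_1\psi_k .
$$

The form of $\psi_k$ can be explained informally. Each variable has about $p/k$ disjoint neighborhoods in which it could be placed. Each neighborhood offers a sum of about $k$ noise terms of size $1/n$. The best choice gains about $\sqrt{k\log(p/k)}/n$, and the largest single term is about $(\log p)/n$.

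The next theorem shows that no other statistic does better. Let $\mathcal S$ be the set of covariance matrices with eigenvalues in $[1/2,2]$. Write $\mathrm E_\Sigma$ for expectation under IID sampling from $N(0,\Sigma)$.

**Theorem 2.** *For every $\varepsilon_0\in(0,1)$ there are $c>0$ and $p_0$, depending only on $\varepsilon_0$ and $\eta$, with the following property. If $p\ge p_0$ and A3 and A4 hold, then every test $\varphi$ satisfies*

$$
\sup_{\Sigma\in\mathcal S:\ \tilde\rho_k(\Sigma)=0}\mathrm E_\Sigma\varphi\ +\sup_{\Sigma\in\mathcal S:\ \rho_k(\Sigma)\ge c\psi_k}\mathrm E_\Sigma(1-\varphi)\ \ge\ 1-\varepsilon_0 .
$$

By (2.1), Theorem 2 uses the smaller of the two null hypotheses and the smaller of the two alternatives. It therefore applies to both testing problems.

In the proof, a quarter of the variables are responses in regressions on the others. Under the null, each response depends on at most one block of regressors. For $k$ polynomially below $\sqrt p$, the blocks may even be revealed. Under the alternative, fewer responses then use several blocks each, so that the first-order terms of the two likelihoods agree.

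For larger $k$ the partition of the regressors is hidden as well. The argument then rests on an ordering of positive semidefinite kernels, which replaces the likelihood kernel of the covariance model by an exponential kernel. The latter is controlled by concentration over random partitions.

## 4. Tests for bandedness

Consider $H_0:\rho_k(\Sigma)=0$. Fix $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$. We reject $H_0$ if

$$
T_k>t_\alpha:=(C_0/\alpha)^{1/2}\,p/n. \tag{4.1}
$$

The minimax separation $\rho_k^*$ is the infimum of those $\rho$ for which some test has level $\alpha$ under $H_0$ and power at least $1-\alpha'$ whenever $\rho_k(\Sigma)\ge\rho$. Both requirements range over all distributions satisfying A1 and A2.

**Theorem 3.** *Assume A1 and A2. There are positive constants $c,C,p_0$, depending only on $\kappa,\Lambda,\eta,\alpha,\alpha'$, such that:*

1. *The test (4.1) has level $\alpha$ for all $n\ge4$, $p$ and $k\ge0$.*
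2. *Under A3, its power is at least $1-\alpha'$ whenever $\rho_k(\Sigma)\ge C\psi_k$.*
3. *Under A3 and A4, for $p\ge p_0$,*

$$
c\,\frac pn\Big\{\sqrt{k\log(ep/k)}+\log p\Big\}\le\rho_k^*\le C\,\frac pn\Big\{\sqrt{k\log(ep/k)}+\log p\Big\}.
$$

Thus, within this range, $\rho_k^*\asymp p\log p/n$ for $k\le\log p$, and $\rho_k^*\asymp p\sqrt{k\log(ep/k)}/n$ for larger $k$. Up to logarithms, the rate is the geometric mean of $p/n$ and of $pk/n$, the number of entries in the band divided by the sample size.

The critical value is the same as for a known ordering, because minimization can only reduce the statistic. The whole cost of the search falls on the power. The lower bound applies in particular to any procedure that reorders the variables and then tests super-diagonals, provided that it keeps its level under $H_0$.

The test also yields inference on the bandwidth. Let $k_0=\min\{k\ge0:\rho_k(\Sigma)=0\}$ and $\hat k=\min\{k\ge0:T_k\le t_\alpha\}$. Since $T_k$ is nonincreasing in $k$, parts 1 and 2 of Theorem 3 give the following.

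**Corollary 1.** *Under A1 and A2, $\Pr(\hat k\le k_0)\ge1-\alpha$. If A3 holds for $k=k_0-1$ and $\rho_{k_0-1}(\Sigma)\ge C\psi_{k_0-1}$, then $\Pr(\hat k=k_0)\ge1-\alpha-\alpha'$.*

## 5. Tests for block-diagonal structures

Now consider $H_0:\tilde\rho_k(\Sigma)=0$, with both the groups and their number unknown. We reject if $\tilde T_k>t_\alpha$. Define $\tilde\rho_k^*$ as in Section 4, with $\tilde\rho_k$ in place of $\rho_k$.

**Theorem 4.** *All three parts of Theorem 3 hold, under the same conditions, with $\tilde T_k$, $\tilde\rho_k$ and $\tilde\rho_k^*$ in place of $T_k$, $\rho_k$ and $\rho_k^*$.*

For example, take $k=\lfloor p/4\rfloor$, large $p$ and $n\ge p^{1/2+\eta}$. Testing that a few given sectors of this size are uncorrelated needs a separation of order at most $p/n$. Testing that such sectors exist needs a separation of order $p^{3/2}/n$.

Some questions remain open. Computing $T_k$ is a combinatorial problem, and even finding the bandwidth of a known sparsity pattern is NP-hard (Papadimitriou, 1976). Any lower bound on $T_k$ preserves the level of the test, whereas a heuristic ordering gives an upper bound and carries no such guarantee. We do not know the best separation attainable in polynomial time. Our critical value also requires bounds on $\kappa$ and $\Lambda$, and we make no claim about the sharp rate outside A3 and A4.

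## Appendix A. Technical details

For matrices, $\langle U,V\rangle=\mathrm{tr}(U^TV)$. Put $e_d=d\log(ep/d)$, which is increasing on $[1,p]$. Until the proof of Theorem 2, $C$ may depend on $\kappa$ and $\Lambda$.

Let $\nu=\lfloor n/4\rfloor$. Form the $2\nu$ differences $(X_{2t-1}-X_{2t})/\sqrt2$. Let $\Sigma+R$ and $\Sigma+R'$ be the empirical second moment matrices of the first $\nu$ and the last $\nu$ of them. Let $G_1,\dots,G_4$ be independent $\nu\times p$ standard Gaussian matrices.

We need four lemmas. The first is a decoupling argument of the kind used for masked covariances by Levina and Vershynin (2012).

**Lemma 1.** *Under A1 and A2 there is $c_1=c_1(\kappa,\Lambda)$ such that $\mathrm E\Phi(R)\le\mathrm E\Phi(c_1\nu^{-1}G_1^TG_2)$ for every convex function $\Phi$.*

**Proof.** Write $U\le_{cx}V$ if $\mathrm E\Phi(U)\le\mathrm E\Phi(V)$ for all convex $\Phi$. This order is preserved by linear maps and independent sums, so we may take $\nu=1$. Then $R=\Gamma(\zeta\zeta^T-I)\Gamma^T$, where $\zeta$ has independent symmetric sub-Gaussian components.

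If $u,v$ are symmetric scalars with $\Pr(|u|>t)\le L\Pr(|v|>t)$ for all $t$ and some $L\ge1$, then $u\le_{cx}Lv$. Indeed, it suffices to consider even convex $\Phi$ with $\Phi(0)=0$, and then $\mathrm E\Phi(u)\le L\mathrm E\Phi(v)\le\mathrm E\Phi(Lv)$. Let $\zeta'$ be an independent copy of $\zeta$, and let $g,g'$ be independent standard Gaussian vectors. It follows that

$$
\zeta_j\le_{cx}Cg_j,\qquad \zeta_j^2-1\le_{cx}\zeta_j^2-\zeta_j'^2\le_{cx}Cg_jg_j'.
$$

For a uniformly random index set $\mathcal I$, let $\zeta_{\mathcal I}$ denote $\zeta$ with the other components set to zero. The off-diagonal part of $\zeta\zeta^T$ is $4\mathrm E_{\mathcal I}\zeta_{\mathcal I}\zeta_{\mathcal I^c}^T$. For fixed $\mathcal I$, the matrix $\zeta_{\mathcal I}\zeta_{\mathcal I^c}^T$ has the law of $\mathrm E(\zeta\zeta'^T\mid\zeta_{\mathcal I},\zeta'_{\mathcal I^c})$. So the off-diagonal part is $\le_{cx}4\zeta\zeta'^T\le_{cx}Cgg'^T$.

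The diagonal part of $\zeta\zeta^T-I$ is $\le_{cx}C\,\mathrm{diag}(gg'^T)\le_{cx}Cgg'^T$. The last step holds because $\mathrm{diag}(gg'^T)$ is the average of $(s\circ g)(s\circ g')^T$ over sign vectors $s$.

Convexity combines the two bounds, with a doubled constant. Finally, $N(0,\Sigma)\le_{cx}N(0,\Lambda I)$. □

**Lemma 2.** *Assume A3 and let $1\le d\le k$. Let $\mathcal F$ be a family of $p\times p$ matrices with entries in $\{0,\pm1\}$ and at most $6d$ nonzero entries per column, such that $\log|\mathcal F|\le4p\log(ep/d)$. Put $U(M)=\nu^{-2}\langle M,(G_1^TG_2)\circ(G_3^TG_4)\rangle$. Then*

$$
\mathrm E\max_{M\in\mathcal F}|U(M)|\le C\frac pn\big(\sqrt{e_d}+\log p\big).
$$

**Proof.** Let $w$ range over the vectors in $\{0,\pm1\}^p$ with at most $6d$ nonzero entries. There are at most $\exp(Ce_d)$ of them. By A3, $\sqrt{e_d}\log p\le C\nu$, and hence $e_d\le C\nu\sqrt d$. Gaussian concentration and a union bound give

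$$
\mathrm E\max_w\|G_1\mathrm{diag}(w)\|^2\le C(\nu+e_d),\qquad \mathrm E\max_w\|G_1\mathrm{diag}(w)\|_F^2\le C\nu d.
$$

Put $H_w=G_1\mathrm{diag}(w)G_3^T$. The first bound, applied to $G_1$ and $G_3$, yields $\mathrm E\max_w\|H_w\|\le C(\nu+e_d)$.

Given $G_1$, the variable $\|H_w\|_F$ has mean at most $\sqrt\nu\|G_1\mathrm{diag}(w)\|_F$. It is Lipschitz in $G_3$ with constant $\|G_1\mathrm{diag}(w)\|$. Therefore

$$
\mathrm E\max_w\|H_w\|_F\le C\big\{\nu\sqrt d+\sqrt{(\nu+e_d)e_d}\big\}\le C\nu\sqrt d .
$$

Given $G_1$ and $G_3$, the variable $\nu^2U(M)$ is a Gaussian bilinear form in $(G_2,G_4)$. Its matrix is block diagonal, with one block $H_w$ for each column $w$ of $M$. Bernstein's inequality and a union bound give, with $h=\log(2|\mathcal F|)$,

$$
\nu^2\,\mathrm E\max_{\mathcal F}|U(M)|\le C\big\{\sqrt{ph}\;\nu\sqrt d+h(\nu+e_d)\big\}.
$$

Insert $h\le Cp\log(ep/d)$ and use $\sqrt{e_d}\log p\le C\nu$ again. □

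The next lemma is needed only for very small bandwidths. The representation of the divergence by a permanent, and its expansion in elementary symmetric polynomials, are from Han and Niles-Weed (2024).

**Lemma 3.** *Let $f_1,\dots,f_K$ be probability densities with average $f$, and put $W_{ii'}=\int(f_i-f)(f_{i'}-f)/f$. Suppose that $\max_iW_{ii}\le K^{1/8}$ and $\|W\|_F\le uK$, where $u\le1/12$. For a uniform permutation $\pi$,*

$$
\chi^2\Big(\mathrm E_\pi\bigotimes_{j=1}^Kf_{\pi(j)}\,\Big\|\,f^{\otimes K}\Big)\le Cu^2+o(1),
$$

*where $C$ is absolute and the $o(1)$ term depends only on $K\to\infty$.*

**Proof.** Let $z$ be a circular complex Gaussian vector with covariance $eW/K$. The eigenvalues $\lambda_l$ of this matrix satisfy $\lambda_l\le1/4$, $\sum\lambda_l^2\le e^2u^2$ and $\sum\lambda_l\le eK^{1/8}$. Since $W\mathbf 1=0$, we have $\sum_iz_i=0$.

Let $s_l$ be the $l$th elementary symmetric polynomial. By Wick's formula and the inequality $K!/(K-l)!\ge(K/e)^l$,

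$$
1+\chi^2=\frac{\mathrm{per}(\mathbf 1\mathbf 1^T+W)}{K!}
=\sum_{l=0}^K\frac{(K-l)!}{K!}\sum_{|T|=|T'|=l}\mathrm{per}(W_{TT'})
\le\sum_{l=0}^K\mathrm E|s_l(z)|^2=\mathrm E\prod_i|1+z_i|^2 .
$$

On the event $\mathcal E=\{\max_i|z_i|\le K^{-1/4}\}$, Taylor expansion gives

$$
\sum_i\log|1+z_i|^2\le-\mathrm{Re}\sum_iz_i^2+2K^{-1/4}\|z\|^2 .
$$

Diagonalize the real matrix $W$ and apply the Cauchy–Schwarz inequality. The contribution of $\mathcal E$ is at most

$$
\prod_l(1-4\lambda_l^2)^{-1/4}(1-4K^{-1/4}\lambda_l)^{-1/2}\le1+Cu^2+o(1).
$$

In general $\prod_i|1+z_i|^2\le e^{\|z\|^2}$, and $\mathrm Ee^{2\|z\|^2}\le\exp(4eK^{1/8})$. Also $\Pr(\mathcal E^c)\le K\exp(-K^{3/8}/e)$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is $o(1)$. □

**Lemma 4.** *Let $m=Kb$, and let $x$ be uniform on the maps $\{1,\dots,m\}\to\{1,\dots,K\}$ that take each value $b$ times. Let $x^{ii'}$ be $x$ with the values at $i$ and $i'$ exchanged. Suppose that $Y\ge0$ and*

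$$
m^{-1}\sum_{i,i'}\{Y(x)-Y(x^{ii'})\}_+^2\le aY(x)\quad\text{for all }x.
$$

*Then, for an absolute constant $C_*$, we have $\mathrm{Var}\,Y\le C_*a\,\mathrm EY$ and*

$$
\log\mathrm Ee^{\lambda(Y-\mathrm EY)}\le C_*a\lambda^2\,\mathrm EY\quad\text{whenever }\lambda\ge0\text{ and }C_*a\lambda\le1.
$$

**Proof.** The modified logarithmic Sobolev inequality for random transpositions (Gao and Quastel, 2003) states that, for functions $F$ of a uniform permutation of $m$ points,

$$
\mathrm E(Fe^F)-\mathrm Ee^F\log\mathrm Ee^F\le\frac Cm\sum_{i,i'}\mathrm E\big(F-F^{ii'}\big)\big(e^F-e^{F^{ii'}}\big).
$$

By symmetry, the right side is at most $2Cm^{-1}\sum\mathrm E(F-F^{ii'})_+^2e^F$.

We now use Herbst's argument for self-bounding functions (Boucheron et al., 2013). Take $F=sY$ with $s\ge0$, and put $\Psi(s)=\log\mathrm Ee^{sY}$. Then $\{\Psi(s)/s\}'\le2Ca\Psi'(s)$. Letting $s\to0$ gives the variance bound with $C_*=4C$. Integrating gives $\Psi(\lambda)\le\lambda\mathrm EY/(1-2Ca\lambda)$, which implies the second bound. □

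**Proof of Proposition 1.** The matrix $(\hat d_{ij})$ is the average of $(\Sigma+R)\circ(\Sigma+R')$ over all permutations of the observations. Put $\bar M=\mathbf 1\mathbf 1^T-M$ and $V=\bar M\circ\Sigma$, so that $\|V\|_F^2=2D(M)$. Then $2\{\hat D(M)-D(M)\}$ is the corresponding average of

$$
\langle V,R\rangle+\langle V,R'\rangle+\langle\bar M,R\circ R'\rangle, \tag{A.1}
$$

which has mean zero. Apply Lemma 1 to $R$ and then to the independent matrix $R'$. For every matrix $H$ this gives

$$
\mathrm E\langle V,R\rangle^2\le c_1^2\|V\|_F^2/\nu,\qquad \mathrm E\langle H,R\circ R'\rangle^2\le c_1^4\|H\|_F^2/\nu^2. \tag{A.2}
$$

Jensen's inequality completes the proof. □

**Proof of Theorem 1.** By Jensen's inequality we may work with (A.1). By (A.2), $\mathrm E|\langle\mathbf 1\mathbf 1^T,R\circ R'\rangle|\le Cp/n$. After applying Lemma 1, it remains to show that

$$
J_1=\mathrm E\max_{\mathcal M}\Big\{\frac{c_1}\nu|\langle V,G_1^TG_2\rangle|-\tfrac14\|V\|_F^2\Big\}_+\quad\text{and}\quad J_2=\mathrm E\max_{\mathcal M}|U(M)|
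$$

are at most $C\psi_k$.

*The linear term.* A column of $V$ is a column of $\Sigma$ with at most $2k+1$ entries set to zero. There are at most $\exp(Ce_k)$ such vectors $v$. Hence $Q=\max_{v\ne0}\|G_1v\|/\|v\|$ satisfies $\mathrm EQ^2\le C(\nu+e_k)$.

Given $G_1$, we have $\langle V,G_1^TG_2\rangle=\|G_1V\|_FZ_V$ with $Z_V$ standard normal, and $\|G_1V\|_F\le Q\|V\|_F$. The expression in braces is thus at most $c_1^2\nu^{-2}Q^2Z_V^2$. Since $\log|\mathcal M|\le2p\log p$, A3 gives

$$
J_1\le C\nu^{-2}(\nu+e_k)\,p\log p\le C\psi_k .
$$

*The quadratic term.* Lemma 2 with $d=k$ applies directly to $\tilde{\mathcal M}_k$. It also applies to $\mathcal M_k$ if $k\le\sqrt p$.

For $\mathcal M_k$ with $k>\sqrt p$, choose $s_0$ with $2^{s_0}\le k<2^{s_0+1}$. For the mask $M$ defined by $(\pi,l)$, put

$$
\pi_s(i)=2^s\lceil\pi(i)/2^s\rceil,\qquad M^{(s)}_{ij}=\mathrm I\{|\pi_s(i)-\pi_s(j)|\le l\},\qquad 0\le s\le s_0.
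$$

Then $M^{(0)}=M$. The matrix $M^{(s)}-M^{(s-1)}$ vanishes at $(i,j)$ unless $|\pi(i)-\pi(j)|$ is within $2^s$ of $l$. It is determined by $l$ and $\pi_{s-1}$, so it takes at most $(k+1)(3p/2^s)^p$ values. Lemma 2 therefore applies to these differences with $d=2^s$, and likewise to the matrices $M^{(s_0)}$ with $d=k$. Summing,

$$
J_2\le C\frac pn\Big(\sqrt{e_k}+\sum_{s\le s_0}\sqrt{e_{2^s}}+\log^2p\Big)\le C\psi_k,
$$

because $k>\sqrt p$. □

**Proof of Theorem 2.** Let $\epsilon>0$ be a small constant. In this proof $C$ may depend on $\eta$ but not on $\epsilon$. The symbol $o(1)$ refers to $p\to\infty$ with $\epsilon$ and $\eta$ fixed, uniformly in $n$ and $k$.

We construct a null prior and an alternative prior. Each will put mass at least $1-C\sqrt\epsilon-o(1)$ on its hypothesis, with $c$ a fixed multiple of $\epsilon$. The two laws of the data will be within $C\sqrt\epsilon+o(1)$ in total variation. The theorem follows on choosing $\epsilon$ small and then $p$ large.

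*Step 1 (The common construction).* Put $b=1$ if $k<5\log p$, and $b=\lfloor k/4\rfloor$ otherwise. Define

$$
K=\lfloor3p/(4b)\rfloor,\quad m=Kb,\quad N=\lfloor p/4\rfloor,\quad \delta=\epsilon\gamma_k/b,\quad \tau^2=\delta/n .
$$

Then $K\ge12$, $m\ge11p/16$ and $N\le m$. If $b=1$ we have $\gamma_k\le C\log p$. Otherwise $b\ge k/5\ge\log p$ and $\gamma_k^2\le Ce_k$. Together with A3, these facts give

$$
\tau^2(k+\log p)\le C\epsilon,\qquad b\min(\delta,\delta^2)\le C\epsilon\log p,\qquad b\delta^2\le C\epsilon^2\log K\ \text{ if }b>1. \tag{A.3}
$$

The first $m$ variables form a standard Gaussian vector $\xi$ of regressors. The next $N$ are responses $\beta_j^T\xi+s_j\xi_j'$, where $s_j^2=1-\tau^2|\mathrm{supp}\,\beta_j|$. The errors $\xi_j'$ and all remaining variables are independent standard normal. The covariance between regressor $i$ and response $j$ is the entry $B_{ij}$ of $B=(\beta_1,\dots,\beta_N)$.

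All the priors below have three properties.

- Given the support of $B$, its nonzero entries are independent. They are either all uniform on $\{\pm\tau\}$ or all $N(0,\tau^2)$.
- Each column has at most $5k$ nonzero entries.
- The number of nonzero entries in a row is either at most one or $\mathrm{Bin}(N,1/(2K))$.

By Chernoff's bound, with probability at least $1-1/p$ every row has at most $3\max(b,\log p)$ nonzero entries.

Bandeira and van Handel (2016, Theorem 3.1) show that a matrix with independent $N(0,\tau^2)$ entries on a fixed support, with at most $d$ entries per row and column, has expected norm at most $C\tau\sqrt{d+\log p}$. By Jensen's inequality the same holds for random signs. So (A.3) gives $\|B\|\le1/8$ with probability at least $1-C\sqrt\epsilon-o(1)$.

Also $1-s_j\le1/8$ for small $\epsilon$. When $\|B\|\le1/8$, the triangular factor of $\Sigma$ in this construction is therefore within $1/4$ of the identity in operator norm. Hence $\Sigma\in\mathcal S$.

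Under each null prior, the regressors are partitioned into $K$ blocks of size $b$, and each nonzero $\beta_j$ is supported on one block. Then $\Sigma$ is block diagonal, with each block of regressors and its responses forming a group. If $b>1$, all groups have size at most $4b\le k$ with probability $1-o(1)$. The case $b=1$ is treated in Step 3.

Let $A=(a_1,\dots,a_m)$ be the $n\times m$ data matrix of the regressors. Its law is the same under all priors, so we condition on it. Densities and inner products of densities refer to $P_0=N(0,I_n)$. We shall use the Gaussian identity

$$
\int\frac{dN(0,I+\Delta)\,dN(0,I+\Delta')}{dN(0,I)}=\det(I-\Delta\Delta')^{-1/2},\qquad \|\Delta\|,\|\Delta'\|<1. \tag{A.4}
$$

*Step 2 (The case $k\le p^{1/2-\eta/4}$).* Fix the partition of the regressors, use coefficients $\pm\tau$, and put $r=\lceil4k/b\rceil$. Then $4k\le rb\le5k$ and $r\le C\log p$. The columns of $B$ are IID under both priors.

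- Under the null prior, a column is supported on one uniformly chosen block with probability $1/2$, and is zero otherwise.
- Under the alternative prior, it is supported on $r$ uniformly chosen distinct blocks with probability $1/(2r)$, and is zero otherwise.

This is a first-moment match in the spirit of Lepski et al. (1999).

Under the alternative, at least $N/(4r)$ columns are nonzero with probability $1-o(1)$. In every ordering, each of them has at least $rb-2k\ge rb/2$ nonzero entries outside the band. Hence $\rho_k\ge Nb\tau^2/8=\epsilon N\gamma_k/(8n)$.

Let $L_\beta$ be the conditional density of the $n$ observations of a response with coefficient $\beta$. Let $\bar L_s$ be its average over coefficients supported on $s$ random blocks. Given $A$, the responses are IID under the two priors, with respective densities

$$
f=1+\tfrac12(\bar L_1-1)\ge\tfrac12,\qquad f'=1+\tfrac1{2r}(\bar L_r-1).
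$$

Here every response has variance one. Applying (A.4) to the joint law of the regressors and one response gives $\mathrm E_A\langle L_\beta,L_{\beta'}\rangle=(1-\beta^T\beta')^{-n}$.

When the supports share $s$ blocks, denote the average of this quantity over the signs by $1+u_s$. Then $u_0=0$, and $u_s\ge0$ by convexity. Since $|\beta^T\beta'|\le1/2$, (A.3) gives

$$
1+u_s\le\mathrm Ee^{2n|\beta^T\beta'|}\le2\{\cosh(2\delta)\}^{sb}\le2p^{C\epsilon s}.
$$

Two random sets of $r$ blocks share exactly $s$ blocks with a probability $P_s\le(r^2/K)^s$. Therefore

$$
\mathrm E_A\big\|r^{-1}(\bar L_r-1)-(\bar L_1-1)\big\|^2
=r^{-2}\sum_{s\ge1}P_su_s-\frac{u_1}K
\le r^{-2}\sum_{s\ge2}P_su_s\le\frac{4r^2p^{2C\epsilon}}{K^2}.
$$

As $f\ge1/2$, the Kullback–Leibler divergence between the two laws of the data is at most

$$
2N\,\mathrm E_A\|f'-f\|^2\le Ck^2p^{2C\epsilon-1}=o(1)
$$

for small $\epsilon$. Pinsker's inequality finishes this case when $b>1$.

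*Step 3 (The correction for $b=1$).* The null prior of Step 2 may now attach too many responses to one regressor. We modify it by assigning regressor $\pi(j)$ to response $j$, where $\pi$ is a uniform permutation of $\{1,\dots,K\}$. The coefficient is still zero with probability $1/2$. All groups then have size at most $2\le k+1$.

Let $L_i^{\pm}$ be the density for the coefficient $\pm\tau$ on regressor $i$, and put $f_i=\frac12+\frac14(L_i^++L_i^-)$. The average of the $f_i$ is $f$. The responses are the first $N$ coordinates of the mixture in Lemma 3, so it suffices to verify the conditions of that lemma.

Put $W^0_{ii'}=\langle f_i-1,f_{i'}-1\rangle$, and let $\Pi$ be the projection orthogonal to $\mathbf 1$. Since $f\ge1/2$, the matrix $2\Pi W^0\Pi-W$ is positive semidefinite. Thus $\|W\|_F\le2\|W^0\|_F$ and $\max_i W_{ii}\le8\max_i W^0_{ii}$.

Gaussian integration gives $W^0_{ii'}=\{\mathcal K_{\tau^2}(a_i,a_{i'})+\mathcal K_{-\tau^2}(a_i,a_{i'})-2\}/8$, where

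$$
\mathcal K_\varrho(a,a')=(1-\varrho^2)^{-n/2}\exp\Big\{\frac{2\varrho a^Ta'-\varrho^2(\|a\|^2+\|a'\|^2)}{2(1-\varrho^2)}\Big\}
$$

is the likelihood ratio of $n$ standard normal pairs with correlation $\varrho$ against independence. By A3, $n\tau^4\le C\epsilon^2$. For $i\ne i'$, (A.4) then gives

$$
\mathrm E(W^0_{ii'})^2=\tfrac1{32}\big\{(1-\tau^4)^{-n}+(1+\tau^4)^{-n}-2\big\}\le C\epsilon^4 .
$$

With probability $1-o(1)$, all $\|a_i\|^2\le2n$, and then $W^0_{ii}\le Ce^{2\delta}\le Cp^{C\epsilon}$. By Markov's inequality, the conditions of Lemma 3 hold with $u=C\epsilon$ outside an event of probability $\epsilon^2+o(1)$. The modification thus changes the law of the data by at most $C\epsilon+o(1)$ in total variation.

*Step 4 (The priors for $k>p^{1/2-\eta/4}$).* In this case A4 gives

$$
b\ge p^{3/8}/5,\qquad b/n^2\le p^{-3\eta/4},\qquad p/n^4\le p^{-\eta}. \tag{A.5}
$$

We use $N(0,\tau^2)$ coefficients.

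- Under the null prior, draw $x$ as in Lemma 4 and let $S_y=x^{-1}(y)$. Given $x$, each column is independently zero with probability $1/2$, and is otherwise supported on a uniformly chosen $S_y$.
- Under the alternative prior, each column is independently zero with probability $1/2$, and is otherwise supported on its own uniformly chosen set of $b$ regressors.

To check the separation, condition on the set of nonzero columns. It has at least $N/3$ elements with probability $1-o(1)$. For a fixed ordering, each response has at least $m-2k\ge m/4$ regressors outside its band. The number of off-band entries with $|B_{ij}|\ge\tau/2$ thus has mean at least $Nb/24$.

Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963). So this number is at least $Nb/48$ except with probability $e^{-Nb/192}$. By (A.5), a union bound over the $p!$ orderings gives $\rho_k\ge\epsilon N\gamma_k/(192n)$ with probability $1-o(1)$.

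Put

$$
h_i=\tau^2(a_ia_i^T-I_n),\qquad \Delta_S=\sum_{i\in S}h_i,\qquad \ell=b\delta^2\le C\epsilon^2\log K .
$$

After integrating out its coefficients, a response with support $S$ has conditional law $N(0,I_n+\Delta_S)$. Call its density $L_S$. Given $A$ and $x$, the responses under the null prior are IID with density

$$
f_x=\frac12+\frac1{2K}\sum_yL_{S_y}.
$$

Under the alternative prior they are IID given $A$, with density $f=\mathrm E_xf_x\ge1/2$.

Let $\mathcal A$ be the event that, for all sets $S$ of size $b$ and all $w$,

$$
\Big\|\sum_{i\in S}w_ih_i\Big\|_F^2\le4\delta^2\sum_{i\in S}w_i^2\qquad\text{and}\qquad\|\Delta_S\|\le p^{-\eta/4}. \tag{A.6}
$$

We claim that $\Pr(\mathcal A)=1-o(1)$. With probability $1-o(1)$, every submatrix formed by $b$ columns of $A$ has squared norm at most $C(n+b\log p)$. This gives $\|\Delta_S\|\le C\sqrt\ell\,(b^{-1/2}+\sqrt b\,n^{-1}\log p)$. The second bound in (A.6) follows from (A.5).

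For the first bound we use Theorem 3.3 of Adamczak et al. (2011), as Fengler and Jung (2019) did for such rank-one matrices. Let $U_1,\dots,U_m$ be independent vectors in $\mathbb R^{d}$ whose linear forms in unit directions have bounded sub-exponential norm, and let $b\le\min(m,d)$. The theorem gives

$$
\Big|d^{-1}\Big\|\sum_iw_iU_i\Big\|^2-1\Big|\le\frac12+C\sqrt{\frac bd}\,\log\Big(\frac{em}b\sqrt{\frac db}\Big)
$$

for all unit vectors $w$ with at most $b$ nonzero entries. The exceptional probability is at most

$$
Ce^{-\sqrt b/C}+2\Pr\big(\max_i\big|\|U_i\|^2/d-1\big|\ge1/2\big).
$$

Take $U_i=(a_ia_i^T-I_n)/\sqrt2$ in the space of symmetric matrices, so that $d=n(n+1)/2$. Its linear forms are centered Gaussian quadratic forms, which have the required tails. Also $2\|U_i\|^2=\|a_i\|^4-2\|a_i\|^2+n$, so the exceptional probability is $o(1)$. By (A.5), the right side of the deviation bound is at most one for large $p$. This proves the claim.

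*Step 5 (Comparison of kernels).* Fix $A\in\mathcal A$. For symmetric kernels, write $F\preceq F'$ if $F'-F$ is positive semidefinite. Powers and exponentials of kernels are taken pointwise. By the Schur product theorem, multiplication by a positive semidefinite kernel preserves $\preceq$.

Let $\Delta=\Delta_S$, $\Delta'=\Delta_{S'}$ and $t=\langle\Delta,\Delta'\rangle$. The kernel $t$ is positive semidefinite. By (A.6), $|t|\le4\ell$ and $\|\Delta\Delta'\|_F\le p^{-\eta/5}$. From (A.4),

$$
\langle L_S,L_{S'}\rangle=e^{t/2}\exp\Big\{\sum_{s\ge2}\frac{\mathrm{tr}\{(\Delta\Delta')^s\}}{2s}\Big\}=e^{t/2}\Big(1+\sum_{l\ge2}F_l\Big).
$$

Here $F_l$ is a linear combination of products $\prod_j\mathrm{tr}\{(\Delta\Delta')^{s_j}\}$ with $s_j\ge2$ and $\sum_js_j=l$. Its coefficients are nonnegative. Their sum is at most the coefficient of $z^l$ in $(1-z)^{-1/2}$, and hence at most one.

Each product is bounded in absolute value by $\|\Delta\Delta'\|_F^l$. Each is also a symmetric kernel of the form $\langle\Delta^{\otimes l},\mathcal P\Delta'^{\otimes l}\rangle$, where $\mathcal P$ permutes the $2l$ tensor indices. Since $\langle T,\mathcal PT\rangle\le\langle T,T\rangle$ for every tensor $T$, we obtain

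$$
|F_l|\le p^{-l\eta/5}\qquad\text{and}\qquad F_l\preceq t^l .
$$

Let $l_0=\lceil20/\eta\rceil$ and $\theta=l_0+1$. Use the first bound for $l>l_0$ and the second for $l\le l_0$. We have $1+\sum_{l=2}^{l_0}t^l\preceq e^{l_0t}$, and $e^{t/2}\le p$ for small $\epsilon$. Therefore

$$
\langle L_S,L_{S'}\rangle\preceq e^{\theta t}+F_*(S,S'),\qquad|F_*|\le p^{-3}. \tag{A.7}
$$

For two partitions $x,x'$, put $t_{yy'}=\langle\Delta_{S_y},\Delta_{S'_{y'}}\rangle$. Let $t_0=(b/K)\tau^4(n^2+n)\in[0,4\ell]$. This is the mean of $t_{yy'}$ over independent $A,x,x'$. Define

$$
g(t)=e^{\theta t}-e^{\theta t_0}-\theta e^{\theta t_0}(t-t_0),\qquad Y(x,x')=\sum_{y,y'}g(t_{yy'}).
$$

Write $\bar Y(x')=\mathrm E_xY(x,x')$ and $\bar Y_0=\mathrm E_{x'}\bar Y(x')$. The doubly centered version of $Y$ is

$$
Y^c(x,x')=Y(x,x')-\bar Y(x)-\bar Y(x')+\bar Y_0.
$$

The sum $\sum_{y,y'}t_{yy'}=\|\sum_ih_i\|_F^2$ does not depend on the partitions. Hence the affine part of $g$ does not affect $Y^c$.

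Let $\phi(x,x')=\int(f_x-f)(f_{x'}-f)f^{-1}\,dP_0$. Since $f\ge1/2$,

$$
0\preceq\phi\preceq2\langle f_x-f,f_{x'}-f\rangle.
$$

The last kernel is the doubly centered version of $(2K^2)^{-1}\sum_{y,y'}\langle L_{S_y},L_{S'_{y'}}\rangle$. Summing over blocks and double centering both preserve $\preceq$. So (A.7) gives

$$
0\preceq N\phi\preceq\lambda Y^c+F_{**},\qquad\lambda=\frac N{2K^2}\le\frac bK,\qquad|F_{**}|\le p^{-2}.
$$

Expanding in powers, and using the Schur product theorem and $\binom Nl\le N^l/l!$, we conclude that

$$
(1+\phi)^N\preceq\exp(\lambda Y^c+F_{**}). \tag{A.8}
$$

*Step 6 (Concentration over the hidden partition).* On $[-4\ell,4\ell]$ we have $0<g''\le\omega:=\theta^2e^{4\theta\ell}$. For small $\epsilon$, $\omega\le CK^{\eta/16}$. Since $g(t_0)=g'(t_0)=0$, on this interval

$$
0\le g(t)\le\omega(t-t_0)^2/2,\qquad g'(t)^2\le2\omega g(t). \tag{A.9}
$$

Fix $A\in\mathcal A$ and $x'$. Let $\Xi(x')$ be the largest eigenvalue of the Gram matrix of $\Delta_{S'_1},\dots,\Delta_{S'_K}$. Put $V_y=\sum_{y'}g'(t_{yy'})\Delta_{S'_{y'}}$. By convexity of $g$,

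$$
Y(x,x')-Y(x^{ii'},x')\le\langle V_{x_i}-V_{x_{i'}},\,h_i-h_{i'}\rangle .
$$

By duality, (A.6) gives $\sum_{i\in S}\langle V,h_i\rangle^2\le4\delta^2\|V\|_F^2$ for every matrix $V$ and every $S$ of size $b$. Therefore

$$
\begin{aligned}
\frac1m\sum_{i,i'}\{Y(x,x')-Y(x^{ii'},x')\}_+^2
&\le8\sum_i\langle V_{x_i},h_i\rangle^2+\frac8K\sum_y\sum_i\langle V_y,h_i\rangle^2\\
&\le64\delta^2\sum_y\|V_y\|_F^2\ \le\ a(x')\,Y(x,x'),
\end{aligned}
$$

where $a(x')=128\delta^2\omega\,\Xi(x')$ and the last step uses (A.9). Thus Lemma 4 applies to $Y(\cdot,x')$.

We next bound the averages of $a(x')$ and $\bar Y(x')$ over $A$ and $x'$. Suppose that $K$ IID vectors have squared norm at most $L$ and a second moment operator of norm at most $s$. Then the largest eigenvalue of their Gram matrix has mean at most $C(Ks+L\log K)$ (Vershynin, 2012, Theorem 5.48).

Given $x'$, the matrices $\Delta_{S'_y}$ are IID, with second moment operator of norm $2\ell/n^2$. Replace each by zero when its squared Frobenius norm exceeds $4\ell$. This changes nothing on $\mathcal A$ and does not increase the second moment operator. It follows that

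$$
\mathrm E\{\mathrm I_{\mathcal A}\,\lambda a(x')\}\le v_1:=C\omega\ell^2\big(n^{-2}+K^{-1}\log K\big).
$$

For independent uniform sets $S,S'$ of size $b$, write

$$
t=\sum_{i\in S\cap S'}\|h_i\|_F^2+\sum_{i\in S,\ i'\in S',\ i\ne i'}\langle h_i,h_{i'}\rangle .
$$

The hypergeometric variable $|S\cap S'|$ has variance at most its mean $b/K$, and $\mathrm E\|h_i\|_F^4\le C\delta^4$. So the first sum has variance at most $C\delta^4b/K$.

In the second sum, terms for distinct unordered pairs are uncorrelated. Each has mean zero and variance $2\tau^8(n^2+n)$. So this sum has variance at most $C\delta^4b^2/n^2$. By (A.9),

$$
\mathrm E\{\mathrm I_{\mathcal A}\,\lambda\bar Y(x')\}\le v_2:=C\omega\ell^2\big(1+Kb/n^2\big).
$$

Using (A.5), $Kb\le p$ and the bounds on $\omega$ and $\ell$, we obtain $v_1\le C\epsilon^4$ and

$$
v_1v_2\le C\omega^2\ell^4\Big(\frac1{n^2}+\frac{\log K}K+\frac p{n^4}+\frac{b\log K}{n^2}\Big)\le C\omega^2\ell^4K^{-\eta/2}\le C\epsilon^8 .
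$$

By symmetry of $Y$, we have $\bar Y(x)-\bar Y_0=\mathrm E_{x'}\{Y(x,x')-\bar Y(x')\}$. The variance bound in Lemma 4 and the Cauchy–Schwarz inequality then give

$$
\mathrm E\{\mathrm I_{\mathcal A}\,\lambda|\bar Y(x)-\bar Y_0|\}\le C\sqrt{v_1v_2}\le C\epsilon^4 .
$$

*Step 7 (The truncated second moment).* We finish with a truncated second moment, a device familiar from community detection (Banks et al., 2016). For $A\in\mathcal A$, let $\Omega$ be the set of $x$ such that

$$
\lambda a(x)\le v_1/\epsilon,\qquad\lambda\bar Y(x)\le v_2/\epsilon,\qquad\lambda|\bar Y(x)-\bar Y_0|\le\epsilon .
$$

Put $p_A=\Pr(x\notin\Omega\mid A)$. By Markov's inequality, $\mathrm E(\mathrm I_{\mathcal A}\,p_A)\le C\epsilon$.

Let $z_1,\dots,z_N$ be the response vectors, and define

$$
Z=\mathrm E_x\Big\{\mathrm I_\Omega(x)\prod_{j=1}^N\frac{f_x(z_j)}{f(z_j)}\Big\}.
$$

Write $\mathrm E_f$ for expectation under $f^{\otimes N}$. Then $\mathrm E_fZ=1-p_A$. By (A.8), the definition of $\Omega$ and Lemma 4,

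$$
\begin{aligned}
\mathrm E_fZ^2&=\mathrm E_{x,x'}\{\mathrm I_\Omega(x)\mathrm I_\Omega(x')(1+\phi)^N\}\\
&\le e^{\epsilon+p^{-2}}\,\mathrm E_{x'}\Big[\mathrm I_\Omega(x')\,\mathrm E_xe^{\lambda\{Y(x,x')-\bar Y(x')\}}\Big]\\
&\le\exp\big(\epsilon+p^{-2}+C_*v_1v_2/\epsilon^2\big)\le1+C\epsilon .
\end{aligned}
$$

Lemma 4 is applicable because $C_*\lambda a(x')\le C\epsilon^3\le1$ on $\Omega$. Hence $\mathrm E_f(Z-1)^2\le C\epsilon+2p_A$.

The full likelihood ratio exceeds $Z$ by a nonnegative variable with mean $p_A$. The conditional total variation distance is therefore at most $\sqrt{C\epsilon+2p_A}+p_A$. Averaging over $A$ gives $C\sqrt\epsilon+o(1)$, as required. □

**Proof of Theorems 3 and 4.** If $\rho_k(\Sigma)=0$, there is a nonrandom $M_0\in\mathcal M_k$ with $D(M_0)=0$, and $T_k\le\hat D(M_0)$. Proposition 1 and Chebyshev's inequality give $\Pr(T_k>t_\alpha)\le\alpha$.

Let $\Upsilon$ be the maximum in Theorem 1. Then $T_k\ge\rho_k(\Sigma)/2-\Upsilon$. If $\rho_k(\Sigma)\ge2t_\alpha+2C_1\psi_k/\alpha'$, Markov's inequality gives $\Pr(T_k\le t_\alpha)\le\alpha'$. Since $\gamma_k\ge1$, this proves part 2 and the upper bound in part 3. The same argument applies to $\tilde T_k$.

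For the lower bounds, apply Theorem 2 with $\varepsilon_0<1-\alpha-\alpha'$. The Gaussian laws with $\Sigma\in\mathcal S$ satisfy A1 and A2. By (2.1), the null set in Theorem 2 is contained in both null hypotheses, and its alternative set is contained in both alternatives at separation $c\psi_k$. □
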